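# What Can Be Learned from Tandem Losses? Optimal Guarantees for the Weighted Majority Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

Second order PAC-Bayesian methods weight an ensemble using its tandem losses, the probabilities that two members err together. We ask how good a classifier any method can build from these numbers when the ensemble contains a vote with good margins. We characterize all attainable guarantees by two explicit inequalities. Each of them is attained by minimizing a tandem loss with an offset and randomizing the resulting vote. A single parameter-free deterministic vote attains all of them within a factor of four, and within a factor of two if the reference vote has no negative margins. The best guarantees improve on the C-bound by a factor of up to eight, and no larger factor is possible. If some vote has margin $\gamma$, the minimax risk is exactly $\frac12\big(\frac{1-\gamma}{1+3\gamma}\big)^2$. The characterization extends to joint errors of any order, where semidefinite programming delivers every attainable guarantee. We also prove a PAC-Bayesian oracle inequality for all local minima of the empirical tandem bound.

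## 1 Introduction

One way to choose the weights of a majority vote is to minimize a bound on its risk. The first order bound depends only on individual error rates, and its minimizer discards most of the ensemble. Masegosa et al. (2020) replaced it by a bound based on the *tandem loss*, the probability that two hypotheses err on the same example. They observed that minimizing this bound usually preserves the accuracy of a random forest. Wu et al. (2021) added an offset to the tandem loss. With the best offset, their oracle bound equals the C-bound of Lacasse et al. (2007) and Germain et al. (2015).

In oracle form, all these methods see the data only through the matrix of tandem losses. Their minimizers inherit the guarantee of the bound, the strongest being that the risk is at most the C-bound of any competing weighting. This leaves two questions. Are the minimizers better than their bounds? And could a different use of the same matrix, perhaps one that is not a vote at all, promise more?

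Earlier optimality results address other settings. Berend and Kontorovich (2014) assume independent errors. Balsubramani and Freund (2015) give a minimax aggregator that knows the entire distribution of the predictions. Lanckriet et al. (2002), Eban et al. (2014), and Razaviyayn et al. (2015) study the worst risk over all distributions with given low order moments. That quantity describes what the moments can *certify*, which turns out to be less than what can be *learned* from them. Ben-David et al. (2012) compare the guarantees of convex surrogate losses with each other. Learning from low order marginals goes back to Ben-David and Dichterman (1998). The closest lower bound is due to Dagan and Feldman (2020), who use two blocks of features with nearly matching moments to show that non-adaptive statistical queries cannot efficiently learn halfspaces with small margins. We borrow their idea of hiding the good block by matching moments.

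We answer both questions. First, we show that minimizers of second order bounds satisfy an inequality that implies the bounds and can be four times stronger. We then determine exactly which guarantees a method based on tandem losses can have. All of them are realized by the objective of Wu et al. (2021), with an arbitrary offset or in its first order limit, followed by a randomized decision that depends only on the vote count.

The characterization is a special case of a duality theorem for joint errors of any order $k$. Its lower bound hides one good sub-ensemble among many decoys, and its upper bound is a fixed point argument. The two match exactly, with no loss in constants.

## 2 General problem setup

**Votes and margins.** Let $\mathcal H=\{h_1,\dots,h_M\}$ be a set of classifiers and let $(X,Y)\sim D$. We write $L(h)$ for the probability that $h$ errs and $L(h,h')$ for the probability that both $h$ and $h'$ err. For a distribution $\rho$ on $\mathcal H$ we define
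$$Z_\rho=\mathbb E_{h\sim\rho}[\mathbb 1(h(X)\ne Y)],\qquad m_\rho=1-2Z_\rho,$$
and call $m_\rho$ the *margin*. Expectations without a subscript are over $D$. We have $\mathbb E[Z_\rho]=\mathbb E_\rho[L(h)]$ and $\mathbb E[Z_\rho^2]=\mathbb E_{\rho^2}[L(h,h')]$.

Let $\mathcal E_\rho$ be the event that the weighted majority vote $\mathrm{MV}_\rho$ errs. For any number of classes and any tie-breaking, $m_\rho\le0$ on $\mathcal E_\rho$.

**Second order bounds.** For an offset $\mu<1/2$ and $a=1-2\mu$, the oracle bound of Wu et al. (2021) is
$$L(\mathrm{MV}_\rho)\le B_a(\rho)=\frac{\mathbb E_{\rho^2}[L(h,h')]-2\mu\,\mathbb E_\rho[L(h)]+\mu^2}{(1/2-\mu)^2}=\frac{\mathbb E[(a-m_\rho)^2]}{a^2}.$$
The tandem bound of Masegosa et al. (2020) is $B_1$. If $\mathbb E[m_\rho]>0$, the minimum over $a>0$ is the C-bound $C(\rho)=1-\mathbb E[m_\rho]^2/\mathbb E[m_\rho^2]$.

We denote by $\rho_a$ any minimizer of $B_a$, and by $(\rho^\circ,a^\circ)$ any joint minimizer over $\rho$ and $a\in(0,1]$. In the variable $w=\rho/a$, the joint problem is least squares on the polyhedron $\{w\ge0,\ \sum_iw_i\ge1\}$, so a minimizer exists. It is a variant of stacked regression (Breiman, 1996).

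**Rules.** The *statistics of order $k$* are the probabilities that all hypotheses in $J$ err, for all $J\subseteq\mathcal H$ with $|J|\le k$. In binary classification with labels $\pm1$, an *aggregator* is any randomized map from $(h_1(X),\dots,h_M(X))$ to a label. A *rule of order $k$* assigns an aggregator to the statistics of order $k$, for every $M$. We put no limit on its computation.

In the binary case the disagreement of $h$ and $h'$ is $L(h)+L(h')-2L(h,h')$. Methods based on disagreements are therefore also rules of order two.

**Guarantees.** A *guarantee* is a continuous function $\psi$ on a closed interval $I\subseteq[-1,1]$ of positive length, extended by $+\infty$ outside $I$. It is *attainable at order $k$* if some rule of order $k$ has risk at most $\mathbb E[\psi(m_\rho)]$ for every binary problem, every finite $\mathcal H$, and every $\rho$. We call $\rho$ the *reference* weighting. The rule does not know it.

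For example, minimization of the tandem bound attains $\psi(t)=(1-t)^2$. The constant $\psi=\varepsilon$ on $[\gamma,1]$ promises risk at most $\varepsilon$ whenever some vote has margin at least $\gamma$ almost surely. Proposition 10 shows that nonlinear functionals of the margin distribution offer nothing more.

## 3 New oracle inequalities for minimizers of second order bounds

A minimizer of $B_a$ is a projection onto a convex set. We use its first order optimality condition, as is standard for the squared loss (Lee et al., 1998), together with the following observation. We write $x_+=\max\{x,0\}$.

**Lemma 1.** *Let $f$ and $t$ be bounded random variables with $\mathbb E[(a-f)(t-f)]\le\Delta$, and let $f\le0$ on an event $\mathcal E$. Then*
$$\mathbb E[(a+t)_+^2\,\mathbb 1(\mathcal E)]\le\mathbb E[(a-t)^2]+4\Delta.$$

*Proof.* We have $(a+t)_+^2\mathbb 1(\mathcal E)\le(a+t-2f)^2=(a-t)^2+4(a-f)(t-f)$. ∎

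**Theorem 2 (Oracle Inequality for the Minimizers).** *In multiclass classification, for all $\rho$ and $a>0$,*
$$\mathbb E[(a+m_\rho)_+^2\,\mathbb 1(\mathcal E_{\rho_a})]\le\mathbb E[(a-m_\rho)^2].\tag{1}$$
*With $\rho^\circ$ in place of $\rho_a$, the inequality holds for all $\rho$ and all $a\in(0,1]$ simultaneously.*

*Proof.* The margin $f=m_{\rho_a}$ is the projection in $L^2(D)$ of the constant $a$ onto the convex set of margins. Hence $\mathbb E[(a-f)(m_\rho-f)]\le0$, and Lemma 1 applies.

Similarly, $F=m_{\rho^\circ}/a^\circ$ is the projection of the constant $1$ onto the convex set of all $m_\rho/a$ with $a\in(0,1]$. Hence $\mathbb E[(1-F)(m_\rho/a-F)]\le0$. We multiply by $a^2$ and apply Lemma 1 to $f=aF$. ∎

For the tandem bound, (1) reads
$$\mathbb E[(1-Z_\rho)^2\,\mathbb 1(\mathcal E_{\rho_1})]\le\mathbb E_{\rho^2}[L(h,h')].\tag{2}$$
In words, draw two hypotheses independently from any $\rho$. The probability that both are right while the optimized vote is wrong is at most the probability that both are wrong.

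### 3.1 Comparison with the oracle bounds

**The worst case.** Since $2a\le(a+t)_++|a-t|$, the triangle inequality in $L^2$ and (1) give $L(\mathrm{MV}_{\rho_a})\le B_a(\rho)$. Thus (1) is never weaker than the bound being minimized.

**The independent case.** For $\theta\ge0$, inequality (1) bounds the risk by
$$\mathbb P(m_\rho<\theta)+\frac{\mathbb E[(a-m_\rho)^2]}{(a+\theta)^2}.$$
Suppose that $\mathcal H$ contains $N$ hypotheses with independent errors of rate $p\in(0,1/2)$, along with arbitrary others. Let $\rho$ be uniform on these $N$, and let $\theta=1-2p-N^{-1/4}$. By Hoeffding's inequality the first term is at most $e^{-\sqrt N/2}$. Taking $a=1$ and $a=1-2p$, respectively, we get as $N\to\infty$
$$L(\mathrm{MV}_{\rho_1})\le\frac{p^2}{(1-p)^2}+o(1),\qquad L(\mathrm{MV}_{\rho^\circ})\le(1+o(1))\frac{p(1-p)}{N(1-2p)^2}.$$
The tandem bound of $\rho$ only tends to $4p^2$, and $C(\rho)$ is asymptotically four times the second expression.

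**Degradation of the vote.** For $f=m_{\rho_1}$, the projection property gives $\mathbb E[(m_\rho-f)^2]\le B_1(\rho)-B_1(\rho_1)$. Therefore, for $\theta>0$,
$$\mathbb P(\mathcal E_{\rho_1},\ m_\rho\ge\theta)\le\frac{B_1(\rho)-B_1(\rho_1)}{\theta^2}.$$
A small decrease of the tandem bound can thus spoil only a few confident predictions. This is consistent with the experiments of Masegosa et al. (2020), where the decrease is modest.

Degradation is nevertheless possible. Let the error regions of $h_1,h_2,h_3$ partition the space into thirds, and include two copies of each. Add a hypothesis $h_0$ that errs independently with probability $p=0.1$. The uniform vote of the seven never errs. With weight $w$ on $h_0$, the smallest tandem loss is $(wp+(1-w)/3)^2+w^2p(1-p)$. This is convex in $w$, with derivative $p-1/9<0$ at $w=1/2$. Hence $\mathrm{MV}_{\rho_1}=h_0$, and its risk is $0.1$. In contrast, $\mathrm{MV}_{\rho^\circ}$ never errs, because the minimum of $B_{1/3}$ is zero.

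## 4 Optimal guarantees for second order rules

**Theorem 3 (Characterization of Second Order Guarantees).** *A guarantee $\psi$ is attainable at order two if and only if there are $b\ge0$ and $c\in\mathbb R$ such that, for all $t,t'\in I$ and $f\in[-1,1]$,*
$$\psi(t)\ge(c-bf)(f-t),\tag{3}$$
$$\psi(t)+\psi(t')\ge1-c(t+t')+\tfrac b8(t-t')^2.\tag{4}$$
*In that case it is attained by taking any minimizer $\rho^*$ of*
$$b\,\mathbb E_{\rho^2}[L(h,h')]-(b-c)\,\mathbb E_\rho[L(h)]\tag{5}$$
*and predicting with probabilities that depend only on the vote count $\mathbb E_{\rho^*}[h(X)]$.*

For $b>0$, objective (5) is the tandem loss with offset $(b-c)/(2b)$, up to scaling and a constant. Necessity is proved in Appendices A and C.

*Proof of sufficiency.* Define $g(f)=\min_{t\in I}\{\psi(t)+(c-bf)(t-f)\}$. Condition (3) says that $g\ge0$. We also have
$$(c-bf)(t-f)+(c+bf)(t'+f)=c(t+t')-\tfrac b8(t-t')^2+2b\big(f-\tfrac{t-t'}4\big)^2,\tag{6}$$
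so (4) gives $g(f)+g(-f)\ge1$. The function $e(f)=g(f)/(g(f)+g(-f))$ therefore satisfies $0\le e\le g$ and $e(f)+e(-f)=1$. We predict the label $y$ with probability $1-e(y\,\mathbb E_{\rho^*}[h(X)])$.

Up to a constant, (5) is half of $\mathbb E[bm_\rho^2/2-cm_\rho]$. With $f=m_{\rho^*}$, first order optimality gives $\mathbb E[(c-bf)(m_\rho-f)]\le0$ for all $\rho$. The risk is thus $\mathbb E[e(f)]\le\mathbb E[g(f)]\le\mathbb E[\psi(m_\rho)]$. ∎

### 4.1 A single vote for all guarantees

The rule in Theorem 3 is randomized and depends on $\psi$. We now show that the deterministic vote $\mathrm{MV}_{\rho^\circ}$ competes with all second order rules at once.

**Lemma 4.** *Let $\psi$ be attainable at order two. Then either $\psi(t)\ge\frac12-ct$ on $I$ for some $c\le0$, or there are $a\in(0,1]$ and $\beta>0$ such that*
$$\psi(t)\ge\max\{\beta(a-t)^2,\ \tfrac12-4\beta at\}\quad\text{on }I.$$

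*Proof.* Condition (4) with $t'=t$ gives $\psi(t)\ge\frac12-ct$. If $c>0$, let $4\beta=\max\{b,c\}$ and $a=c/(4\beta)$, and use (3) with $f=(a+t)/2$. For $b\ge c$, its right hand side equals $\beta(a-t)^2$. For $b<c$, we have $a=1$ and $f\ge\max\{0,t\}$, so the right hand side is at least $c(1-f)(f-t)=\beta(1-t)^2$. ∎

**Theorem 5 (Universality).** *In multiclass classification, for every $\psi$ attainable at order two and every $\rho$ with $\mathbb E_\rho[L(h)]\le1/2$,*
$$L(\mathrm{MV}_{\rho^\circ})\le2\,\mathbb E[\psi(m_\rho)]+\mathbb P(m_\rho<0)\le4\,\mathbb E[\psi(m_\rho)].$$

*Proof.* Write $t=m_\rho$. We may assume that $t\in I$ almost surely. In the first case of Lemma 4 we have $2\mathbb E[\psi(t)]\ge1$, and both inequalities follow.

In the second case, $r(t)=\psi(t)-\beta(a-t)^2$ satisfies $r(t)\ge0$ and $r(t)+\beta(a+t)^2\ge\frac12$. By Theorem 2,
$$\tfrac12\mathbb P(\mathcal E_{\rho^\circ},\,t\ge0)\le\mathbb E[r(t)]+\beta\,\mathbb E[(a+t)_+^2\mathbb 1(\mathcal E_{\rho^\circ})]\le\mathbb E[\psi(t)].$$
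This gives the first inequality. The second holds because $\psi\ge0$ everywhere and $\psi\ge\frac12$ at negative margins. ∎

### 4.2 Comparison with the oracle C-bound

**Corollary 6.** *If $\psi$ is attainable at order two and $\mathbb E[m_\rho]>0$, then $\mathbb E[\psi(m_\rho)]\ge C(\rho)/8$.*

*Proof.* The first case of Lemma 4 is immediate. In the second, let $e_j=\mathbb E[m_\rho^j]$, $u=\mathbb E[(a-m_\rho)^2]$, and $v=4ae_1$. Then
$$\mathbb E[\psi(m_\rho)]\ge\max\{\beta u,\tfrac12-\beta v\}\ge\frac{u}{2(u+v)}.$$
Since $a^2+e_2\ge2a\sqrt{e_2}$ and $e_1\le\sqrt{e_2}$,
$$\frac u{u+v}=\frac{a^2+e_2-2ae_1}{a^2+e_2+2ae_1}\ge\frac{\sqrt{e_2}-e_1}{\sqrt{e_2}+e_1}\ge\frac{e_2-e_1^2}{4e_2}=\frac{C(\rho)}4.\qquad∎$$

In the independent case above, the reference vote has exponentially small risk, but no second order guarantee falls below order $1/N$. The next result will show that the constant $1/8$ is sharp.

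**Theorem 7 (Minimax Risk under a Margin).** *For $\gamma\in(0,1)$, the smallest risk that a second order rule can guarantee on all ensembles containing a vote of margin at least $\gamma$ is*
$$R(\gamma)=\frac12\Big(\frac{1-\gamma}{1+3\gamma}\Big)^2.$$
*On such ensembles $L(\mathrm{MV}_{\rho^\circ})\le2R(\gamma)$, for any number of classes.*

*Proof.* Let $\psi=\varepsilon$ on $[\gamma,1]$ be attainable. Put $f_1=(1+3\gamma)/4$ and $f_2=(3+\gamma)/4$. Condition (3) at $(t,f)=(\gamma,f_1)$ and $(1,f_2)$ gives
$$4\varepsilon\ge(c-bf_1)(1-\gamma),\qquad4\varepsilon\ge(bf_2-c)(1-\gamma).$$
Multiplying these by $f_2$ and $f_1$ and adding, we get $c\le8(1+\gamma)\varepsilon/(1-\gamma)^2$. Condition (4) at $t=t'=\gamma$ gives $\varepsilon\ge\frac12-c\gamma$. Since $(1-\gamma)^2+8\gamma(1+\gamma)=(1+3\gamma)^2$, it follows that $\varepsilon\ge R(\gamma)$.

Conversely, let $a=(1+\gamma)/2$, $b=8/(1+3\gamma)^2$, and $c=ab$. The right hand side of (3) is at most $b(a-t)^2/4\le R(\gamma)$. Moreover,
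$$\tfrac b8(t-t')^2\le c|t-t'|\le c(t+t'-2\gamma),$$
so the right hand side of (4) is at most $1-2c\gamma=2R(\gamma)$. The last claim follows from Theorem 5. ∎

The table compares the guarantees under margin $\gamma$. Its first row follows from Corollary 9 below.

| Method | Guaranteed risk | $\gamma=1/2$ |
|---|---|---|
| Best first order rule | $(1-\gamma)/2$ | 0.25 |
| Tandem bound | $(1-\gamma)^2$ | 0.25 |
| C-bound | $(1-\gamma)^2/(1+\gamma)^2$ | 0.11 |
| $\mathrm{MV}_{\rho^\circ}$, by Theorem 7 | $(1-\gamma)^2/(1+3\gamma)^2$ | 0.04 |
| Best second order rule | $R(\gamma)$ | 0.02 |

**Learning vs. certifying.** No risk bound computed from the tandem matrix can establish the value $R(\gamma)$. Let $\gamma$ be rational and let $C=(1-\gamma)^2/(1+\gamma)^2$. Consider two laws for the margin of the uniform vote:

- the margin is $\gamma$ with probability $1/(1+\gamma)$, and $1$ otherwise;
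- the margin is $0$ with probability $C$, and $(1+\gamma)/2$ otherwise.

For a suitable $M$, choose the set of correct voters uniformly given its size, and let the label be an independent uniform sign. Both laws have mean $2\gamma/(1+\gamma)$ and second moment $\gamma$, so the tandem matrices coincide. Under the second law every aggregator has risk at least $C/2$. Hence no valid bound can report less than $C/2$ under the first law, although the risk of our rule there is at most $R(\gamma)<C/2$.

The C-bound of the first law is $C$, and $R(\gamma)/C\to1/8$ as $\gamma\to1$. Thus the constant in Corollary 6 cannot be improved.

## 5 Rules of arbitrary order

Let $\mathcal K_k$ be the set of moment vectors $x=(\int t\,dK,\dots,\int t^k\,dK)$ of probability distributions $K$ on $[-1,1]$. Reflecting $K$ about zero gives a distribution $\bar K$ with moments $\bar x_j=(-1)^jx_j$. We give the variable $x_j$ weight $j$, and weights add in products. A *test polynomial of order $k$* is
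$$q(t,x)=\sum_{j=1}^kG_j(x)\,(t^j-x_j),$$
where $G_j$ is a polynomial whose monomials have weight at most $k-j$.

**Theorem 8 (Duality).** *A guarantee $\psi$ is attainable at order $k$ if and only if there is a test polynomial $q$ of order $k$ such that, for all $t,t'\in I$ and $x\in\mathcal K_k$,*
$$\psi(t)+q(t,x)\ge0,\qquad\psi(t)+q(t,x)+\psi(t')+q(t',\bar x)\ge1.\tag{7}$$
*In that case, for each $\varepsilon>0$, the guarantee $\psi+\varepsilon$ is attained by a rule that solves $O(M^k/\varepsilon^2)$ semidefinite programs of size $M^{O(k)}$. The constants depend only on $k$ and $q$.*

The proof is given in Appendices A and B. Condition (7) involves $k+2$ real variables, whatever the size of the ensemble. The second statement shows that at any fixed order, unlimited computation gives no better guarantee than semidefinite programming. It covers, in particular, guarantees obtained by global minimization of non-convex polynomial bounds.

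**Corollary 9.** *If $\psi$ is attainable at order one and $\mathbb E_\rho[L(h)]\le1/2$, then $\mathbb E[\psi(m_\rho)]\ge\mathbb E_\rho[L(h)]$.*

*Proof.* Here $q=c(t-x_1)$, and (7) gives $\psi(t)\ge c'-ct$ with $c'=\max\{|c|,\frac12\}$. Therefore $\mathbb E[\psi(m_\rho)]\ge c'(1-\mathbb E[m_\rho])\ge\mathbb E_\rho[L(h)]$. ∎

Selecting the best single hypothesis meets this bound. Its guarantee therefore cannot be improved by any other use of individual error rates.

**Proposition 10.** *Let $\Gamma$ be a real-valued, weakly upper semicontinuous functional of probability distributions on $I$. Suppose that a rule of order $k$ has risk at most $\Gamma(\text{law of }m_\rho)$ whenever $m_\rho\in I$ almost surely. Then for every distribution $\nu$ on $I$ and every $\varepsilon>0$, some $\psi$ attainable at order $k$ satisfies $\int\psi\,d\nu\le\Gamma(\nu)+\varepsilon$.*

The proof is at the end of Appendix A.

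## 6 A PAC-Bayesian oracle inequality for local minima

Let $\hat L(h,h')$ be the empirical tandem losses on an i.i.d. sample of size $n$. Let $\pi$ be a data-independent prior with full support, let $\delta\in(0,1)$, and put $\ell=\ln(2\sqrt n/\delta)$. Masegosa et al. (2020) minimize
$$\mathrm{TND}(\rho,\lambda)=\frac4{1-\lambda/2}\Big(\mathbb E_{\rho^2}[\hat L(h,h')]+\frac{2\,\mathrm{KL}(\rho\|\pi)+\ell}{\lambda n}\Big),\qquad\lambda\in(0,2).$$
For bagged ensembles they evaluate each pair on the overlap of its out-of-bag sets, and $n$ is the size of the smallest overlap. They show that the empirical matrix can then be indefinite, so their optimizer may stop at a local minimum. Inequality (2) extends to every such point.

**Theorem 11.** *In either setting, with probability at least $1-\delta$, the following holds for all $\lambda\in(0,2)$, all local minima $\hat\rho$ of $\mathrm{TND}(\cdot,\lambda)$, and all $\rho$:*
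$$\mathbb E[(1-Z_\rho)^2\,\mathbb 1(\mathcal E_{\hat\rho})]\le\mathbb E_{\rho^2}[L(h,h')]+4\lambda\,\mathrm{TND}(\hat\rho,\lambda)+\frac{5\,\mathrm{KL}(\rho\|\pi)+2\ell}{\lambda n}.$$

The proof is given in Appendix D. For a uniform prior and $\lambda$ of order $n^{-1/2}$, the last two terms are of order $n^{-1/2}$ up to logarithmic factors.

## 7 Discussion

Minimizers of second order bounds are better than the bounds can certify. With an offset and a randomized decision, they deliver every guarantee in terms of reference margins that the tandem matrix allows. Stronger guarantees of this kind require more information, such as joint errors of higher order or the full distribution of the predictions.

Our lower bounds concern rules that receive the exact statistics, and they are worst-case over ensembles of unbounded size. A particular matrix can reveal more, as it does for three hypotheses with disjoint errors. The exact characterization is for binary labels and allows randomized predictions. For deterministic votes and for more classes, Theorem 5 determines the best guarantees up to a constant factor, and the exact constants remain open.

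## Appendix A. Proof of necessity in Theorem 8

### A.1 Hiding a good sub-ensemble

In this subsection $K$ is a distribution on finitely many rational points of $[-1,1]$. We use two kinds of configurations, each of which produces a pair $(T,\mathsf K)$.

- A *single* configuration is $(t,K)$ with $t\in I$ and $K(t)>0$. It produces $(t,K)$.
- A *mirrored* configuration is $(t,t',K)$ with $t,t'\in I$, $K(t)>0$, and $K(-t')>0$. It produces $(t,K)$ or $(t',\bar K)$ with equal probability.

Let $\phi(t,x)$ be the vector of all products $G(x)(t^j-x_j)$, where $1\le j\le k$ and $G$ is a monomial of weight at most $k-j$. A *design* is a finite mixture of configurations with $\mathbb E[\phi(T,x)]=0$, where $x$ is the moment vector of $\mathsf K$. Its *margin law* is the law of $T$. Its *value* is half the probability of a mirrored configuration.

**Lemma 12.** *Fix a design with margin law $\nu$ and value $v$, a rule of order $k$, and $\varepsilon>0$. There is a binary problem in which some $m_\rho$ has law $\nu$ and the rule has risk at least $v-\varepsilon$.*

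*Proof.* Choose a positive integer $B$ such that $B(1+u)/2$ is an integer for every support point $u$ of every possible $\mathsf K$. We use $N$ blocks of $B$ hypotheses. For $\theta\in\{1,\dots,N\}$, define $D_\theta$ as follows.

1. Draw $(T,\mathsf K)$ from the design. Set $u_\theta=T$ and draw $u_i$, $i\ne\theta$, independently from $\mathsf K$.
2. Independently in each block $i$, choose a uniformly random subset of size $B(1+u_i)/2$. Let $s\in\{\pm1\}^{NB}$ equal $+1$ exactly on the chosen subsets.
3. Draw an independent uniform label $Y$ and set $X=Ys$.

The hypotheses are the coordinates of $X$. Under $D_\theta$, the uniform vote on block $\theta$ has margin $T$.

*The statistics do not depend on $\theta$.* Given $u_i$, the probability that $j$ specified members of block $i$ all err is
$$\prod_{l=0}^{j-1}\frac{B(1-u_i)/2-l}{B-l},$$
a polynomial of degree $j$ in $u_i$. The statistics of order $k$ are therefore determined by the moments $\mathbb E[\prod_iu_i^{j_i}]$ with $\sum_ij_i\le k$. With $x_0=1$, the condition $\mathbb E[\phi(T,x)]=0$ gives
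$$\mathbb E\Big[\prod_iu_i^{j_i}\Big]=\mathbb E\Big[T^{j_\theta}\prod_{i\ne\theta}x_{j_i}\Big]=\mathbb E\Big[\prod_ix_{j_i}\Big].$$
Thus the rule returns the same aggregator for every $\theta$.

*The predictions do not reveal the label in a mirrored configuration.* Let $e(s)$ be the error probability of this aggregator given $s$. The label is uniform, so $e(s)+e(-s)=1$.

Draw $\theta$ uniformly and condition on a mirrored configuration $(t,t',K)$. In its first branch, the law of $(u_1,\dots,u_N)$ has density
$$\frac1N\sum_{i=1}^N\frac{\mathbb 1(u_i=t)}{K(t)}$$
with respect to $K^{\otimes N}$. This density has variance at most $1/(NK(t))$, so the total variation distance from $K^{\otimes N}$ tends to zero as $N\to\infty$. In the second branch the same holds with $\bar K^{\otimes N}$.

If $s$ is generated from $K^{\otimes N}$ by step 2, then $-s$ has the law generated from $\bar K^{\otimes N}$. Hence the error probability, averaged over the two branches, tends to $1/2$. There are finitely many configurations, so for large $N$ the risk averaged over $\theta$ is at least $v-\varepsilon$. Some $D_\theta$ has at least this risk. ∎

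### A.2 From designs to test polynomials

By Lemma 12, an attainable $\psi$ satisfies $v\le\int\psi\,d\nu$ for every design. The following lemma completes the proof of necessity.

**Lemma 13.** *If $v\le\int\psi\,d\nu$ for every design, then some test polynomial satisfies (7).*

*Proof.* To single and mirrored configurations we assign, respectively, the points
$$\big(\phi(t,x),\,-\psi(t)\big)\qquad\text{and}\qquad\tfrac12\big(\phi(t,x)+\phi(t',\bar x),\ 1-\psi(t)-\psi(t')\big),$$
where $x$ is the moment vector of $K$. By assumption, the convex hull of these points is disjoint from the ray $\{0\}\times(0,\infty)$. Separation in finite dimension gives $(w,\kappa)\ne0$ with $\kappa\ge0$ such that $\kappa y\le\langle w,z\rangle$ for every point $(z,y)$ of the hull.

For the test polynomial $q=\langle w,\phi\rangle$ this says that
$$\kappa\psi(t)+q(t,x)\ge0,\qquad\kappa\psi(t)+q(t,x)+\kappa\psi(t')+q(t',\bar x)\ge\kappa$$
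on configurations. Any $t,t'\in I$ can be approximated by rationals in $I$. Any distribution on $[-1,1]$ can be approximated by one with finite rational support and a small positive mass at the two required points. By continuity, the inequalities hold for all $t,t'\in I$ and $x\in\mathcal K_k$.

It remains to exclude $\kappa=0$. In that case $q\ge0$ on $I\times\mathcal K_k$. Fix $k+1$ distinct points of $I$, and let $K$ be supported on them with positive masses. Its moment vector $x$ satisfies $\int q(t,x)\,dK(t)=0$, so $q(\cdot,x)$ has $k+1$ zeros. Its degree is at most $k$, and hence $G_j(x)=0$ for all $j$.

The Vandermonde matrix is invertible, so these vectors $x$ fill an open subset of $\mathbb R^k$. All $G_j$ therefore vanish identically and $w=0$, a contradiction. Thus $\kappa>0$, and $q/\kappa$ satisfies (7). ∎

*Proof of Proposition 10.* Consider the pairs $(\nu',y)$ such that some design has margin law $\nu'$ and value at least $y$. Mixtures of designs are designs, so these pairs form a convex set. Let $\mathcal S$ be its closure, with the weak topology on measures. By Lemma 12 and upper semicontinuity, $y\le\Gamma(\nu')$ on $\mathcal S$.

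We strictly separate $(\nu,\Gamma(\nu)+\varepsilon)$ from $\mathcal S$ by the Hahn–Banach theorem. After absorbing a constant, we obtain a continuous function $\psi_0$ and a real $\kappa$ with
$$\kappa y\le\int\psi_0\,d\nu'\quad\text{on }\mathcal S,\qquad\int\psi_0\,d\nu<\kappa(\Gamma(\nu)+\varepsilon).$$
Any $\nu'$ with finite rational support in $I$ is the margin law of the design with $\mathsf K=\nu'$ and $T\sim\nu'$. Hence $(\nu,0)\in\mathcal S$. This gives $\int\psi_0\,d\nu\ge0$ and $\Gamma(\nu)\ge0$, so $\kappa>0$. The function $\psi=\psi_0/\kappa$ satisfies the assumption of Lemma 13, and is attainable by Appendix B. ∎

## Appendix B. Proof of sufficiency in Theorem 8

We solve a variational inequality (Hartman and Stampacchia, 1966) over a moment relaxation of the simplex (Lasserre, 2001). Choosing a predictor to pass a test that depends on its own predictions is an idea familiar from defensive forecasting (Vovk et al., 2005) and multicalibration (Gopalan et al., 2022).

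Write $s=(Yh_i(X))_{i\le M}$, so that $m_\rho=\rho\cdot s$. The statistics of order $k$ determine the expectation of every polynomial of degree at most $k$ in $s$.

**The relaxation.** Let $\mathcal C$ be the set of linear functionals $\Lambda$ on polynomials of degree at most $k$ in $w_1,\dots,w_M$ such that
$$\Lambda(1)=1,\qquad\Lambda\big((1-\textstyle\sum_iw_i)P\big)=0,\qquad\Lambda(w^\alpha P^2)\ge0,$$
for all polynomials $P$ and monomials $w^\alpha$ for which the arguments have degree at most $k$. These are semidefinite constraints of size $M^{O(k)}$. Evaluation at any weighting $\rho$ belongs to $\mathcal C$.

We use the coordinates $\Lambda(w_{i_1}\cdots w_{i_j})$, $1\le j\le k$. For each $j$ they are nonnegative and sum to one. Thus $\mathcal C$ is compact and convex, with diameter at most $\sqrt{2k}$.

For $z\in\{\pm1\}^M$ define $x_\Lambda(z)=\big(\Lambda((w\cdot z)^j)\big)_{j\le k}$. We claim that $x_\Lambda(z)\in\mathcal K_k$. We use the Markov–Lukács theorem (Szegő, 1975, Theorem 1.21.1): a polynomial $P\ge0$ on $[-1,1]$ of degree at most $k$ is a sum of terms $(1+t)^i(1-t)^jQ(t)^2$ of degree at most $k$, with $i,j\in\{0,1\}$.

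Under $\Lambda$, a factor $1\pm w\cdot z$ may be replaced by $\sum_l(1\pm z_l)w_l$, which has nonnegative coefficients. Hence $\Lambda(P(w\cdot z))\ge0$. Every affine inequality valid on the compact convex set $\mathcal K_k$ therefore holds at $x_\Lambda(z)$, which proves the claim.

**The aggregator.** Let $g(x)=\min_{t\in I}\{\psi(t)+q(t,x)\}$ and $e(x)=g(x)/(g(x)+g(\bar x))$. By (7), $0\le e\le g$ and $e(x)+e(\bar x)=1$. Given the vector $z$ of predictions, we output $y$ with probability $1-e(x_\Lambda(yz))$. The two probabilities sum to one, because $x_\Lambda(-z)$ is the reflection of $x_\Lambda(z)$.

Let $A(\Lambda)$ be the vector with coordinates $\mathbb E[G_j(x_\Lambda(s))\,s_{i_1}\cdots s_{i_j}]$. The integrands have degree at most $k$ in $s$, so $A(\Lambda)$ can be computed from the statistics. If $m_\rho\in I$ almost surely and $\Lambda_\rho$ is evaluation at $\rho$, the risk is
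$$\mathbb E[e(x_\Lambda(s))]\le\mathbb E[\psi(m_\rho)+q(m_\rho,x_\Lambda(s))]=\mathbb E[\psi(m_\rho)]+\langle A(\Lambda),\Lambda_\rho-\Lambda\rangle.\tag{8}$$

**The choice of $\Lambda$.** Let $\Pi$ be the Euclidean projection onto $\mathcal C$. By Brouwer's theorem, the continuous map $\Lambda\mapsto\Pi(\Lambda+A(\Lambda))$ has a fixed point. There the last term of (8) is nonpositive for every $\rho$, so $\psi$ is attained.

For the computational statement we replace the fixed point by a no-regret sequence, as for expected variational inequalities (Zhang et al., 2025). Start from any $\Lambda_1\in\mathcal C$ and let $\Lambda_{r+1}=\Pi(\Lambda_r+\eta A(\Lambda_r))$. Each step is one semidefinite program. Since $\Pi$ is nonexpansive, the distances $\|\Lambda_r-\Lambda_\rho\|^2$ telescope (Zinkevich, 2003) and give
$$\sum_{r=1}^N\langle A(\Lambda_r),\Lambda_\rho-\Lambda_r\rangle\le\frac k\eta+\frac\eta2\,NkM^kG^2,\qquad G=\max_j\max_{x\in\mathcal K_k}|G_j(x)|.$$
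We predict using $\Lambda_r$ for a uniformly random $r$. With the best $\eta$, inequality (8) bounds the risk by $\mathbb E[\psi(m_\rho)]+kG\sqrt{2M^k/N}$. It suffices to take $N\ge2k^2G^2M^k/\varepsilon^2$. ∎

## Appendix C. Proof of necessity in Theorem 3

Write $q_{b,c}(t,f)=(c-bf)(t-f)$. By Theorem 8, condition (7) holds on $\mathcal K_2=\{x:x_1^2\le x_2\le1\}$ for some
$$q(t,x)=q_{b,c}(t,x_1)+d(t^2-x_2),\qquad b,c,d\in\mathbb R.$$

We first remove $d$. If $d\ge0$, then $q(t,(f,1))\le q_{b,c}(t,f)$. If $d<0$, then
$$q(t,(f,f^2))=q_{b-2d,c}(t,f)+d(t-f)^2\le q_{b-2d,c}(t,f).$$
Both substitutions commute with reflection. After renaming $b$, we obtain for all $t,t'\in I$ and $f\in[-1,1]$
$$\psi(t)+q_{b,c}(t,f)\ge0,\qquad\psi(t)+q_{b,c}(t,f)+\psi(t')+q_{b,c}(t',-f)\ge1.\tag{9}$$

Suppose that $b<0$, and let $\xi$ be a random sign with mean $f$. Then
$$\mathbb E_\xi[q_{b,c}(t,\xi)]=c(t-f)+b(1-ft)\le q_{0,c}(t,f).$$
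Averaging (9) over $\xi$ shows that (9) also holds with $b=0$. We may therefore take $b\ge0$.

The first inequality in (9) is (3). By (6), the second one at $f=(t-t')/4$ is (4). ∎

## Appendix D. Proof of Theorem 11

We use the two-sided PAC-Bayes-$\lambda$ inequality for pairs of hypotheses (Thiemann et al., 2017; Masegosa et al., 2020, Theorem 8, and Section 4.3 for out-of-bag data). With probability at least $1-\delta$, for all distributions $Q$ on $\mathcal H^2$ and all $\kappa\in(0,2)$,
$$\max\Big\{\big(1-\tfrac\kappa2\big)\mathbb E_Q[L]-\mathbb E_Q[\hat L],\ \big(1-\tfrac\kappa2\big)\mathbb E_Q[\hat L]-\mathbb E_Q[L]\Big\}\le\frac{\mathrm{KL}(Q\|\pi^2)+\ell}{\kappa n}.\tag{10}$$

Let $T=\mathbb E_{\hat\rho\times\hat\rho}[L(h,h')]$ and $U=\mathbb E_{\hat\rho\times\rho}[L(h,h')]$, with empirical versions $\hat T$ and $\hat U$. Let $K=\mathrm{KL}(\rho\|\pi)$ and $\hat K=\mathrm{KL}(\hat\rho\|\pi)$.

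We compare $\hat\rho$ with $(1-u)\hat\rho+u\rho$. Local minimality and convexity of KL give, as $u\downarrow0$,
$$0\le2u(\hat U-\hat T)+\frac{2u(K-\hat K)}{\lambda n}+O(u^2).$$
Hence $\hat U\ge\hat T-(K-\hat K)/(\lambda n)$.

Assume first that $\lambda\le1/4$. Put $\kappa=4\lambda$ and $\theta=1-2\lambda\ge1/2$. Applying (10) to $\hat\rho\times\rho$ and then to $\hat\rho\times\hat\rho$, we get
$$
\begin{aligned}
U&\ge\theta\hat U-\frac{\hat K+K+\ell}{4\lambda n}\\
&\ge\theta\Big(\theta T-\frac{2\hat K+\ell}{4\lambda n}-\frac{K-\hat K}{\lambda n}\Big)-\frac{\hat K+K+\ell}{4\lambda n}\\
&=\theta^2T+\frac{(2\theta-1)\hat K-(4\theta+1)K-(\theta+1)\ell}{4\lambda n}\\
&\ge(1-4\lambda)T-\frac{5K+2\ell}{4\lambda n}.
\end{aligned}
$$
For $\lambda>1/4$ the final lower bound holds as well, because $U\ge0$.

By (10) with $\kappa=\lambda$, we have $4T\le\mathrm{TND}(\hat\rho,\lambda)$. Therefore
$$\mathbb E[(1-m_{\hat\rho})(m_\rho-m_{\hat\rho})]=4(T-U)\le4\lambda\,\mathrm{TND}(\hat\rho,\lambda)+\frac{5K+2\ell}{\lambda n}.$$
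We apply Lemma 1 with $a=1$, $f=m_{\hat\rho}$, and $t=m_\rho$, and divide by four. ∎
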